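\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\levy}{L\'{e}vy }
\newcommand{\e}{{\rm E}}
\newcommand{\p}{{\rm P}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\1}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\cA}{\mathcal A}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{rem}[defn]{Remark}
\newtheorem{ass}[defn]{Assumption}

\newcommand{\qed}{\hfill $\square$}
\newenvironment{proof}{\noindent {\bf Proof }}{\qed\par\vspace{0.5\baselineskip}}

\begin{document}

\title{One-sided Markov additive processes and the matrix $R$: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a skip-free Markov chain, the powers of Neuts' matrix $R$ record the
time spent at successive levels during an excursion. Ivanovs, Latouche and
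Taylor obtained the non-lattice counterpart. For a Markov additive process
with finitely many phases, no negative jumps and no subordinator phase, the
normalised expected occupation times below zero have the form $e^{Rx}$, and
$R$ is a left solution of the matrix equation of the process.

We give a short proof of their theorem. It covers defective, transient and
null-recurrent processes together, whenever the normalisation is defined.
The semigroup property comes from cutting the path into cycles, and the
equation from Dynkin's formula. The first passage matrix $G$, transforms,
time reversal and artificial killing are not needed.
\end{abstract}

\section{Introduction}

A Markov additive process (MAP) $(X,J)$ consists of a Markov chain $J$, the
\emph{phase}, and a real-valued \emph{level} $X$ which moves as a \levy
process chosen by the current phase and may also jump when the phase
changes. We suppose that there are finitely many phases, that all jumps are
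upward, and that the level can decrease in every phase.

Start at level $0$ in phase $i$, wait until the phase changes, and stop at
the next visit to level $0$. Let $R_{ij}(x)$ be the expected occupation time
of the state $(-x,j)$ during this period, divided by that of $(0,i)$.
Ivanovs, Latouche and Taylor~\cite[Theorem~5.2]{ilt} show that
$R(x)=e^{Rx}$, where $R$ is a left solution of $F(\cdot)=0$ and $F$ is the
matrix exponent of the MAP.

Their proof, the only one we know in this generality, goes through the first
passage generator $G$ and the matrix $H$ of total expected occupation times
at zero. For transient processes they establish $HR(x)=e^{Gx}H$, and they
show that $H$ is invertible by means of a transform identity and analytic
continuation. Null-recurrent processes, for which $H$ is infinite, are
reached by letting a killing rate tend to zero. The equation for $R$ is then
obtained by time reversal from the equation for $G$, which is itself a
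theorem~\cite{breuer,dikm}.

In simpler models there is a direct argument: one groups the visits to level
$-x-y$ according to the preceding visit to level $-x$. See
Neuts~\cite{neuts} and Latouche and Ramaswami~\cite[Chapter~6]{lara} for
lattice processes, Ramaswami~\cite{rama} and~\cite[Section~4]{lang} for
fluid queues, and Sengupta~\cite{sengupta} for an early matrix-exponential
form with a continuous level. For a general MAP the visits to a level need
not be isolated. A decomposition at level $-x$ is proposed
in~\cite[Remark~5.7]{ilt}, where turning it into a proof is left open.

Our purpose is to supply that proof. We use cycles which end on returning to
their initial level after either the phase has changed \emph{or the level
has risen by $x$}. The first alternative is already present
in~\cite[Lemma~5.3]{ilt}. The second is the new ingredient: it allows the
same cycles to be used at level $0$ and at level $-x$, and comparing the two
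decompositions gives $R(x+y)=R(x)R(y)$.

Section~\ref{s:prelim} sets out the model and the standard facts that we
use. The theorem is stated and proved in Section~\ref{s:R}, and
Section~\ref{s:conclusion} comments on its scope. No result of~\cite{ilt}
enters the proof.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and assumptions}

The phase is an irreducible Markov chain on $\{1,\ldots,N\}$ with transition
rate matrix $Q$. Row sums of $Q$ may be negative, in which case the process
is eventually killed. Killing counts as a change of phase, and a killed
process visits no level. In phase $i$ the level evolves as a \levy process
$X^{(i)}$ with Laplace exponent
\[
\psi_i(\alpha)=\tfrac12\sigma_i^2\alpha^2+a_i\alpha
 +\int_0^\infty\big(e^{\alpha z}-1-\alpha z\1{z<1}\big)\nu_i(\D z).
\]
A transition from $i$ to $j\neq i$ adds an independent jump $U_{ij}\geq0$.
We put $U_{ii}=0$ and let $U(\D z)$ be the matrix of the laws of the
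$U_{ij}$. The matrix exponent is
\[
F(\alpha)=\Delta_{\bs\psi(\alpha)}+\int_{[0,\infty)}e^{\alpha z}\,(Q\circ U(\D z)),
\]
where $\Delta_{\bs v}$ is the diagonal matrix built from a vector $\bs v$
and $\circ$ is the entry-wise product. As in~\cite{ilt}, the following is in
force throughout.

\begin{ass}\label{a:nosub}
No $X^{(i)}$ has almost surely non-decreasing paths.
\end{ass}

Under $\p_i$ the process starts in $(0,i)$. For a random row vector $Y$, the
matrix $\e[Y]$ has $i$th row $\e_i[Y]$. Inequalities between matrices are
entry-wise. We write
\[
\tau_x=\inf\{t\geq0:X_t=x\},\qquad \tau_x^+=\inf\{t\geq0:X_t\geq x\}.
\]

For a smooth function $g$ on $\mathbb R$ with compact support, define the
bounded matrix-valued function
\begin{align}
\cA g(u)={}&\tfrac12 g''(u)\Delta_{\bs\sigma}^2+g'(u)\Delta_{\bs a}
 +\int_0^\infty\big(g(u+z)-g(u)-g'(u)z\1{z<1}\big)\Delta_{\bs\nu(\D z)}\nonumber\\
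 &+\int_{[0,\infty)}g(u+z)\,(Q\circ U(\D z)).\label{e:generator}
\end{align}
Its $j$th column is the generator of $(X,J)$ applied to
$(u,k)\mapsto g(u)\1{k=j}$. Thus Dynkin's formula reads, for a bounded
stopping time $T$,
\begin{equation}\label{e:dynkin}
\e_i\big[g(X_T)\1{J_T=j}\big]
=g(0)\1{i=j}+\e_i\int_0^T\big(\cA g(X_s)\big)_{J_s,j}\,\D s.
\end{equation}
Here and below, functions of the state are taken to be zero after killing.

\subsection{Occupation times}

Let $L(x,t)$ be the row vector of occupation times at level $x$ during
$[0,t)$. If $X^{(j)}$ has unbounded variation, then $L_j(x,t)$ is the $L^2$
limit of $(2\epsilon)^{-1}\int_0^t\1{|X_s-x|<\epsilon,J_s=j}\D s$ as
$\epsilon\downarrow0$. Otherwise it is the number of visits to $(x,j)$
during $[0,t)$, divided by the absolute value of the linear drift of
$X^{(j)}$.

We need only the basic properties of this construction, for which
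see~\cite[Section~4]{ivpa} and~\cite[Chapter~V]{bertoin}. The process
$L_j(x,\cdot)$ is non-decreasing, and gains nothing over an interval $[s,t)$
in which $(x,j)$ is not visited. It is an additive functional: if the state
at a stopping time is $(y,k)$, then the subsequent increments of
$L(x,\cdot)$ are the occupation times at level $x-y$ of the restarted
process, which has law $\p_k$ and is independent of the past. Lastly, for
measurable $f\geq0$, almost surely
\begin{equation}\label{e:occupation}
\int_0^t f(X_s,J_s)\,\D s=\sum_j\int_{\mathbb R}f(u,j)L_j(u,t)\,\D u,
\qquad 0\leq t\leq\infty.
\end{equation}

\section{Cycles and the matrix $R$}\label{s:R}

\subsection{Definition and statement}

Following~\cite{ilt}, put
\[
\theta^*=\inf\{t\geq0:J_t\neq J_0\},\qquad
\theta'=\inf\{t\geq\theta^*:X_t=0\},
\]
and, for $x\geq0$,
\begin{equation}\label{e:R}
R_{ij}(x)=\frac{\e_i[L_j(-x,\theta')]}{c_i},
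\qquad\mbox{where } c_i=\e_i[L_i(0,\theta')].
\end{equation}
Level $0$ is not visited during $[\theta^*,\theta')$, so
$L(0,\theta')=L(0,\theta^*)$ and $\e[L(0,\theta')]=\Delta_{\bs c}$.

As there are no negative jumps, $\p_i[\tau_{-x}<\theta^*]$ is multiplicative
and non-increasing in $x\geq0$. It is positive by Assumption~\ref{a:nosub},
hence equal to $e^{-\gamma_ix}$ for some $\gamma_i\in[0,\infty)$. Restarting
at $\tau_{-x}$ gives
\begin{equation}\label{e:firstphase}
\e_i[L_i(-x,\theta^*)]=c_ie^{-\gamma_ix}.
\end{equation}
By~\eqref{e:occupation}, the integral of~\eqref{e:firstphase} over $x>0$ is
the expected time spent below zero before $\theta^*$, which is positive and
at most $1/|Q_{ii}|$. Therefore $c_i>0$, and $c_i<\infty$ whenever
$Q_{ii}\neq0$. In the remaining case $N=1$, $Q=0$, the
definition~\eqref{e:R} presupposes that $c_1<\infty$, and so do we. This
leaves out only the unkilled \levy process with zero mean, for
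which~\eqref{e:R} reads $\infty/\infty$.

\begin{thm}[{\cite[Theorem~5.2]{ilt}}]\label{t:main}
Under Assumption~\ref{a:nosub}, and with $c_1<\infty$ in the case $N=1$,
$Q=0$, there is a matrix $R$ such that $R(x)=e^{Rx}$ for all $x\geq0$. This
matrix solves $F(\cdot)=0$ on the left, that is,
\begin{align}
\tfrac12R^2\Delta_{\bs\sigma}^2+R\Delta_{\bs a}
&+\int_0^\infty\big(e^{Rz}-I-Rz\1{z<1}\big)\Delta_{\bs\nu(\D z)}\nonumber\\
&+\int_{[0,\infty)}e^{Rz}\,(Q\circ U(\D z))=0,\label{e:FR}
\end{align}
the integrals being absolutely convergent.
\end{thm}

The proof has three steps: the semigroup identity, finiteness and
continuity, and the equation. Until finiteness is established, matrices have
entries in $[0,\infty]$, with $0\cdot\infty=0$.

\subsection{The exponential form}

Fix $x>0$. For a level $\ell\in\{0,-x\}$, define $S_0^\ell=\tau_\ell$ and
\begin{align*}
T_n^\ell&=\inf\{t\geq S_n^\ell: J_t\neq J_{S_n^\ell}\ \mbox{ or }\ X_t\geq\ell+x\},\\
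S_{n+1}^\ell&=\inf\{t\geq T_n^\ell:X_t=\ell\},
\end{align*}
with $\inf\emptyset=\infty$. If $S_n^\ell<\infty$, we call
$[S_n^\ell,S_{n+1}^\ell)$ a \emph{cycle at level $\ell$}. Completing a cycle
requires a change of phase or a descent of size $x$, and a c\`adl\`ag path
has finitely many of these in bounded time. Hence $S_n^\ell\to\infty$. Let
\[
K(y)=\e[L(-y,S_1^0)],\qquad
V_{ij}(\ell)=\sum_{n\geq0}\p_i\big[S_n^\ell<\theta',\,J_{S_n^\ell}=j\big].
\]
Thus $K(y)$ is the expected occupation time at depth $y$ during one cycle,
at either level, and $V(\ell)$ counts the cycles at level $\ell$ which begin
before $\theta'$.

\begin{lem}\label{t:semigroup}
{\bf (Step 1)} For all $y\geq0$ we have $R(x+y)=R(x)R(y)$.
\end{lem}

\begin{proof}
We claim that a cycle at level $\ell$ which begins before $\theta'$ makes no
visit to $(-\infty,\ell]$ at or after time $\theta'$.

For $\ell=0$, such a cycle begins before $\theta^*$, because level $0$ is
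not visited during $[\theta^*,\theta')$. So $T_n^0\leq\theta^*$ and
$S_{n+1}^0\leq\theta'$. For $\ell=-x$, suppose that
$S_n^\ell<\theta'<S_{n+1}^\ell$. Then $X_{\theta'}=0=\ell+x$, so
$T_n^\ell\leq\theta'$, and the cycle ends at the first visit to $\ell$ after
$\theta'$. Having no negative jumps, the level does not enter
$(-\infty,\ell]$ in the meantime. This proves the claim.

Nor is $(-\infty,\ell]$ visited before $S_0^\ell$. Consequently
\[
L(\ell-y,\theta')=\sum_{n\geq0}\1{S_n^\ell<\theta'}
\big(L(\ell-y,S_{n+1}^\ell)-L(\ell-y,S_n^\ell)\big).
\]
We take expectations, using the strong Markov property at $S_n^\ell$. For
the two values of $\ell$ this gives
\begin{equation}\label{e:two}
\Delta_{\bs c}R(y)=V(0)K(y),\qquad
\Delta_{\bs c}R(x+y)=V(-x)K(y).
\end{equation}
The matrix $V(0)$ is diagonal, since the cycles that it counts begin before
$\theta^*$. So is $K(0)$, since $S_1^0\leq\theta'$. Their product is
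$\Delta_{\bs c}$, so their diagonal entries are positive and finite.
Cancelling $V(0)$ in the first identity, we get $K(y)=K(0)R(y)$. The second
identity, used at $y$ and at $0$, now yields
\[
\Delta_{\bs c}R(x+y)=V(-x)K(0)R(y)=\Delta_{\bs c}R(x)R(y),
\]
as required.
\end{proof}

\begin{lem}\label{t:regular}
{\bf (Step 2)} The matrices $R(x)$ are finite, and $R(x)\to I$ as
$x\downarrow0$.
\end{lem}

\begin{proof}
For finiteness it is enough, by~\eqref{e:two}, to bound $V(-x)$. Let
\[
p_j=\p_j\big[S_n^0<\tau_x^+\mbox{ and }J_{S_n^0}=j\mbox{ for some }n\geq1\big].
\]
Suppose that $p_j=1$. By the strong Markov property there are then
infinitely many such $n$. So, starting from $(0,j)$, the level almost surely
stays below $x$ forever and visits $0$ at arbitrarily large times. But the
process reaches $(-x,j)$ with positive probability, and from there, by
translation invariance, it stays below $0$ forever. This contradiction shows
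that $p_j<1$.

If a cycle begins in $(-x,j)$ during $[\theta^*,\theta')$, then another can
do so before $\theta'$ only if the level stays below $0$ in between, and
this has conditional probability at most $p_j$. The cycles which begin
before $\theta^*$ are counted by restarting at $\tau_{-x}$. Altogether,
\[
V_{ij}(-x)\leq\frac1{1-p_j}+e^{-\gamma_ix}V_{ij}(0)<\infty.
\]

Next, let $\gamma=\max_i\gamma_i$. The matrices $e^{\gamma x}R(x)$ form a
semigroup by Lemma~\ref{t:semigroup}, and $e^{\gamma x}R(x)\geq I$
by~\eqref{e:firstphase}. They are therefore non-decreasing in $x$, and as
$x\downarrow0$ they have a finite limit $I+D$ with $D\geq0$. The semigroup
identity gives $(I+D)^2=I+D$, that is, $D+D^2=0$. Hence $D=0$.
\end{proof}

Since $R(x\pm h)=R(x)R(h)^{\pm1}$ for small $h>0$, the function $R(\cdot)$
is continuous. Every continuous matrix semigroup with $R(0)=I$ is of the
form $e^{Rx}$~\cite[Theorem~I.2.9]{enna}, which proves the first assertion
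of Theorem~\ref{t:main}.

\subsection{The matrix equation}

Generator and martingale arguments are a familiar route to the equation for
$G$, see~\cite{rogers,aske,breuer,dikm}. We apply the same idea to the
occupation measure up to $\theta'$, as in the classical construction of an
invariant measure from a regeneration cycle~\cite[Section~I.3]{apq}.

\begin{lem}\label{t:equation}
{\bf (Step 3)} The matrix $R$ satisfies~\eqref{e:FR}, with absolutely
convergent integrals.
\end{lem}

\begin{proof}
Let $g$ be a smooth probability density with compact support in
$(-\infty,0)$, so close to $0$ that the non-negative matrix
$C=\int e^{-Ru}g(u)\,\D u$ is invertible and has a positive diagonal.
By~\eqref{e:generator}, $\cA g$ vanishes on $[0,\infty)$ and is non-negative
outside the support of $g$. Since $g(0)=0$, Dynkin's formula at
$t\wedge\theta'$ gives
\begin{equation}\label{e:stopped}
\e_i\big[g(X_t)\1{J_t=j,\,t<\theta'}\big]
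=\e_i\int_0^{t\wedge\theta'}\big(\cA g(X_s)\big)_{J_s,j}\,\D s.
\end{equation}
By~\eqref{e:occupation}, the expected occupation measure up to $\theta'$ has
density $\Delta_{\bs c}e^{-Ru}$ on $u<0$. In particular, the expected time
spent in the support of $g$ before $\theta'$ is finite. It follows that the
left-hand side of~\eqref{e:stopped} is integrable over $t\in(0,\infty)$. It
also follows that the negative part of the integrand on the right has a
finite expected integral over $[0,\theta')$, so that by monotone convergence
the right-hand side has a limit in $(-\infty,\infty]$ as $t\to\infty$. The
limit of an integrable function can only be zero, and thus
\begin{equation}\label{e:invariant}
\int_{-\infty}^0e^{-Ru}\cA g(u)\,\D u=0.
\end{equation}

Integration by parts and a change of variable give, for $k=1,2$ and
$z\geq0$,
\[
\int_{-\infty}^0e^{-Ru}g^{(k)}(u)\,\D u=CR^k,\qquad
\int_{-\infty}^0e^{-Ru}g(u+z)\,\D u=Ce^{Rz}.
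\]
Inserting~\eqref{e:generator} into~\eqref{e:invariant} and integrating first
in $u$, we find that $C$ times the left-hand side of~\eqref{e:FR} is zero.
As $C$ is invertible, \eqref{e:FR} follows.

To justify the order of integration, set aside the terms $g(u+z)$ with
$z\geq1$. The other terms vanish for $u$ outside a bounded set, and their
integrand against $\bs\nu$ is $O(z^2\wedge1)$ uniformly in $u$, so Fubini's
theorem applies and their contribution is finite. The terms set aside are
non-negative, and by Tonelli's theorem they contribute
\[
C\int_{[1,\infty)}e^{Rz}\big(\Delta_{\bs\nu(\D z)}+Q\circ U(\D z)\big).
\]
This is finite by~\eqref{e:invariant}. Since $C\geq0$ has a positive
diagonal, the integral itself is finite, which also gives absolute
convergence in~\eqref{e:FR}.
\end{proof}

The proof of Theorem~\ref{t:main} is complete.

\begin{rem}\rm
The relation with $G$ and $H$, on which the proof in~\cite{ilt} rests, is
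now a by-product. Summing $K(y)=K(0)e^{Ry}$ over all cycles at level $0$
gives $\e[L(-y,\infty)]=He^{Ry}$, where $H=\e[L(0,\infty)]$. Restarting at
$\tau_{-y}$ shows that the same matrix equals $e^{Gy}H$, where
$(e^{Gy})_{ij}=\p_i[\tau_{-y}<\infty,J_{\tau_{-y}}=j]$. Hence $GH=HR$
whenever $H$ is finite. See~\cite{ivanovs} for the use of this relation in
computing potential densities.
\end{rem}

\section{Conclusion}\label{s:conclusion}

The level-crossing argument of the lattice theory carries over to
non-lattice MAPs once individual visits are replaced by cycles. The sign of
the drift, the presence of killing and the tails of the jumps play no part,
and phases of bounded and unbounded variation are treated alike.

Assumption~\ref{a:nosub} cannot simply be dropped, because $R(x)$ need not
tend to $I$ when some phases are subordinators,
see~\cite[Section~8.3]{ilt}. The uniqueness of $R$ among left solutions with
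a prescribed location of the spectrum is a separate
statement~\cite[Lemma~5.4]{ilt}, which we have neither used nor reproved.

\end{document}
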